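# Optimal Discretizations for Nonlinear Networks on Neural Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A discretization invariant network evaluates the integrals in its layers on $N$ points of $[0,1]^d$. The Koksma–Hlawka inequality suggests that low discrepancy points are the best choice, with error about $1/N$ on all fields of bounded variation. We show that a single ReLU changes both the best rate and the best points. On Sobol, Halton, lattice and sparse grid points, with any digit scrambling and any weights, the worst-case error is at least of order $N^{-1/d}$, the rate of a regular grid. The optimal error is $N^{-1/2-1/(2d)}$, up to logarithms.

More generally, we determine the optimal error for every continuous activation, up to logarithms, and give one equal-weight sequence that attains it for all activations at once. For networks of any fixed depth with layers of smoothness $s\ge1$, acting on fields of mixed smoothness $r\in\mathbb N$, the optimal exponent is $\min\{r,\ \tfrac12+\tfrac1d(s-\tfrac1{2r})\}$. Gradients obey the same law with the loss of one derivative.

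## 1 Introduction

A neural field represents an image, shape or scene as a function that can be queried anywhere. A network that takes such a field as input must choose finitely many points at which to query it and to evaluate its own hidden layers. These points determine both the cost of a forward pass and its distance from the continuous model.

Wang and Golland (2023) asked how the points should be chosen. They call a map discretization invariant if its error is bounded by a constant times the variation of the input times the discrepancy of the points. They build networks, called DI-Nets, from integral and pointwise layers. They argue that the bound survives composition, and conclude that quasi-Monte Carlo (QMC) sampling is optimal among discretizations fixed in advance.

The difficulty lies in the pointwise layers. The variation in the Koksma–Hlawka inequality involves $d$ derivatives, and common activations have fewer. In this paper we determine the actual error. An activation turns a sum of oscillations in separate coordinates, which has small variation, into their product. The algebraic structure of classical QMC points makes them correlate with some such product. Optimal points must therefore be pseudorandom as well as evenly spread.

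**Table 1.** Exponent $\beta$ of the worst-case error $N^{-\beta}$ on fields of bounded variation, for $d\ge2$, ignoring logarithms.

| Activation | Classical QMC | Monte Carlo | Optimal |
|---|---|---|---|
| ReLU | $1/d$ | $1/2$ | $1/2+1/(2d)$ |
| ELU, squared ReLU | $2/d$ | $1/2$ | $\min\{1,\ 1/2+3/(2d)\}$ |
| GELU, tanh | $1$ | $1/2$ | $1$ |

**Summary of contributions:** we prove a sharp Koksma–Hlawka inequality for nonlinear layers (Theorem 3.1), and show that classical QMC points realize its worst case (Theorem 3.2). Our main result gives the optimal error for each continuous activation, together with a sequence that is optimal for all of them (Theorem 3.3). We then find the optimal exponents for deep networks, their gradients, and smoother fields (Section 4).

## 2 Related Work

**Discretization invariant networks.** Kovachki et al. (2023) define discretization invariance as convergence under refinement. Lanthaler et al. (2024) give rates for Fourier neural operators on regular grids. We follow Wang and Golland (2023) in treating the point set as a design variable and in requiring one bound for all inputs.

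**Variation under composition.** Basu and Owen (2016) bound the Hardy–Krause variation of smooth compositions by the chain rule, as we do in Lemma A.1. Owen (2005) shows that the ReLU of a linear function can have infinite variation, and Mishra and Rusch (2021) note the consequence for QMC training. This invalidates one error bound but does not determine the error. Proinov (1988) bounds the error for a continuous integrand by its modulus of continuity at the $d$th root of the discrepancy. Lukáčová-Medviďová and Schneider (2024) obtain $N^{-1/d}$ for Lipschitz functions of sums of monotone functions.

**Uniform discretization of nonlinear functionals.** Temlyakov (2019) obtains fast rates for $\int f^2$ on mixed smoothness classes, using their closure under products. For Lipschitz nonlinearities, the best published uniform rate we know is the Monte Carlo rate $N^{-1/2}$, given by chaining bounds such as those of Kosov and Temlyakov (2023). The ReLU of a *linear* function is the subject of zonoid approximation, where the rate is $N^{-1/2-3/(2d)}$ (see Siegel, 2023). The pigeonhole argument we use against lattices is familiar from function recovery (Byrenheid et al., 2017).

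**Randomized point sets.** Scrambled nets are accurate for a fixed integrand, even a nonsmooth one (Owen, 1997; He and Wang, 2015). Bansal and Jiang (2025) construct QMC points by repeated subgaussian halving. They bound the error for a fixed integrand using the geometric mean of its standard deviation and its variation. Algorithm 1 and Lemma B.2 are variants of their construction and estimate. What we add is that such points are optimal uniformly over inputs and activations, while scrambled nets are not. Jittered sampling is classical in discrepancy theory (Beck and Chen, 1987). Our general lower bound uses the mixed-norm argument of Littlewood (1930) and Bohnenblust and Hille (1931).

## 3 Discretization of Nonlinear Layers

### 3.1 Discretization Error

Let $\Omega=[0,1]^d$ with $d\ge2$. Write $V(f)$ for the Hardy–Krause variation (Appendix A.1), and consider the fields
$$\mathcal F=\{f:\Omega\to[-1,1]\ :\ V(f)\le1\}.$$
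An *$N$-point rule* is a functional $Qg=\sum_j w_jg(x_j)$ with at most $N$ nodes and arbitrary real weights. Its error is $E_Q(g)=Qg-\int_\Omega g$. A list of points $X$ is identified with its equal-weight rule. Its star discrepancy is $D(X)=\sup_{t\in\Omega}|E_X(1_{[0,t]})|$.

An *activation* is a nonconstant continuous function $\sigma$ on $[-1,1]$, normalized to have minimum $0$ and maximum $1$. The simplest nonlinear network is an activation followed by global pooling. Its discretization error is
$$e(\sigma,Q)=\sup_{f\in\mathcal F}|E_Q(\sigma\circ f)|.$$
The rule is fixed before the field. If the rule is random, the supremum is taken for each realization.

The relevant property of $\sigma$ is its modulus of smoothness of order $d$:
$$\omega(t)=\sup\big\{|\Delta_h^d\sigma(b)|\ :\ 0<h\le t,\ [b,b+dh]\subset[-1,1]\big\},$$
where $\Delta_h$ is the forward difference. It satisfies $\omega(kt)\le k^d\omega(t)$ for $k\in\mathbb N$. For $\sigma(u)=u_+^s$ we have $\omega(t)\asymp t^{\min\{s,d\}}$ on $(0,1]$.

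Throughout, $L=\log(2N)$. Positive constants $c,C$ may depend on $d$ but not on $\sigma$ or $N$.

### 3.2 What Discrepancy Guarantees

**Theorem 3.1.** *For every activation and every discretization $X$,*
$$e(\sigma,X)\le C\big(D(X)+\omega(D(X)^{1/d})\big).$$
*Conversely, for each $\delta\in(0,1]$ there is an $X$ with $D(X)\le\delta$ such that $e(\sigma,X)\ge c\,\omega(\delta^{1/d})$ for every activation.*

Thus a bound linear in the discrepancy holds exactly when $\omega(t)=O(t^d)$. ReLU violates this in every dimension $d\ge2$. The point sets used in practice suffer the same loss.

**Theorem 3.2.** *Let $Q$ have arbitrary real weights, and let its $N$ nodes be one of the following:*

1. *a digital net or an initial segment of a digital sequence, such as Sobol's;*
2. *an initial segment of a Halton sequence;*
3. *a shifted integration lattice, or an initial segment of a shifted Kronecker sequence;*
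4. *a dyadic sparse grid.*

*In cases 1 and 2 the digits may be scrambled. Then $e(\sigma,Q)\ge c\,\omega(N^{-1/d})$ for every activation, where $c$ depends only on $d$ and the bases.*

*For a scrambled or unscrambled digital net in base 2, $e(\mathrm{ReLU},Q)\ge c\,d^{-3/2}N^{-1/d}$ with an absolute constant $c$.*

Here a scrambling is any map that, for each coordinate and each $k$, acts as a permutation on the strings formed by the first $k$ digits. This includes Owen scrambling. As usual, expansions ending in an infinite run of the largest digit are excluded.

For comparison, independent uniform points have expected ReLU error at most $C\sqrt{d/N}$ with $C$ absolute. This follows from symmetrization, contraction and (A.1), since anchored boxes have VC dimension $d$. At accuracy $d^{-2}$, Sobol nets therefore need superexponentially many points in $d$, while polynomially many random points suffice.

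### 3.3 The Optimal Rate

Define
$$\rho_N(n)=\min\Big\{\sqrt{\frac nN},\ \frac{n^{(d+1)/2}}{N}\Big\},\qquad R_N(\sigma)=\frac1N+\max_{n\in\{1,\dots,N\}}\omega(1/n)\,\rho_N(n).$$

**Theorem 3.3.**

*(a) Every $N$-point rule satisfies $e(\sigma,Q)\ge c\,R_N(\sigma)$ for every activation.*

*(b) There is an infinite sequence in $\Omega$ whose initial segments $X_N$ satisfy*
$$e(\sigma,X_N)\le C\,L^{2d+3}R_N(\sigma)$$
*for all $N$ and all activations simultaneously. Algorithm 1 produces such a sequence almost surely, with $C$ depending on the realization.*

For ReLU the maximum is attained at $n\asymp N^{1/d}$, and $R_N\asymp N^{-1/2-1/(2d)}$. The proof is in Appendices B.4 and B.5 and has four steps.

1. If each $A_i$ is a union of $n$ intervals, then $n^{-1}\sum_i1_{A_i}(x_i)$ has bounded variation. A $d$th difference of $\sigma$ converts it into the indicator of $A_1\times\dots\times A_d$, with amplitude about $\omega(1/n)$.
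2. Every rule makes an error of order $\rho_N(n)$ on some such product set.
3. Conversely, split $\sigma$ into dyadic scales. After normalization, the integrands at scale $1/n$ have variation $O(n^d)$, but their $\varepsilon$-entropy is only about $n/\varepsilon$.
4. The sequence has subgaussian error of size about $\min\{N^{-1/2},n^{d/2}/N\}$ on each of these integrands. Taking the supremum costs a factor $\sqrt n$, which gives $\rho_N(n)$ again.

## 4 Deep Networks

### 4.1 Networks of Arbitrary Depth

For $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, let $\mathcal C^s$ denote the functions with $k$ bounded derivatives, the last being $\alpha$-Hölder. In particular $\mathcal C^1$ means Lipschitz. We give $\mathcal C^0$ the supremum norm.

**Definition 4.1.** For $s\ge1$, a *$\mathcal C^s$ network* $\mathcal T$ maps a $q$-channel field $u_0=f$ to $u_T$, where
$$u_l(x)=p_l\Big(u_{l-1}(x),\ \int_\Omega h_l\big(u_{l-1}(x),u_{l-1}(y)\big)\,dy\Big),\qquad l=1,\dots,T.$$
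The maps $p_l,h_l$ act between Euclidean spaces and are $\mathcal C^s$ on bounded sets. Replacing every integral by $Q$ gives fields $\hat u_l$, and we set
$$e(\mathcal T,Q)=\sup_{f\in\mathcal F^q}\ \sup_{x\in\Omega}|u_T(x)-\hat u_T(x)|.$$

Coordinates and rescaled parameters can be supplied as input channels, since coordinate functions and constants in $[-1,1]$ belong to $\mathcal F$. Our bounds are therefore uniform over bounded parameter sets, including parameters trained on the chosen points. The definition covers pointwise layers, skip connections, pooling, convolutions with $\mathcal C^s$ kernels, softmax attention and smoothly regularized normalization. ReLU networks have $s=1$. Constants in this section may depend on the network.

**Theorem 4.2.** *Let $\mathcal T$ be a $\mathcal C^s$ network, and put $\beta=\min\{1,\ \tfrac12+\tfrac1d(s-\tfrac12)\}$.*

*(a) Every $X$ satisfies $e(\mathcal T,X)\le C\,D(X)^{\min\{1,s/d\}}$.*

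*(b) Almost surely, the sequence of Algorithm 1 satisfies $e(\mathcal T,X_N)=O(L^{2d+3}N^{-\beta})$.*

*(c) With probability at least $1-N^{-2}$, jittered sampling (Section 5.2) has error at most $CL^{(d+3)/2}N^{-1/2-1/(2d)}$.*

*(d) The $\mathcal C^s$ network $f\mapsto\int f_+^s$ has error at least $cN^{-\beta}$ for every $N$-point rule, and at least $cN^{-\min\{1,s/d\}}$ for the rules in Theorem 3.2.*

Depth does not affect the exponent. To guarantee exponent $1$, classical QMC needs $s\ge d$, while optimal points need only $s\ge(d+1)/2$.

### 4.2 Convergence of Gradients

**Corollary 4.3.** *For a $\mathcal C^{s+1}$ network, the bounds (a)–(c) hold for the derivative of the output in every direction in $\mathcal F^q$, and hence for parameter gradients. The exponent $\beta$ is optimal.*

*Proof.* Let $\dot u_l$ be the directional derivative. The pair $(u_l,\dot u_l)$ obeys Definition 4.1 with $p_l,h_l$ replaced by their tangent maps, which are $\mathcal C^s$. Discretizing this network gives the derivative of the discretized original network, so Theorem 4.2 applies. For optimality, differentiate $\int f_+^{s+1}$ in the constant direction and use (d). ∎

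ReLU gradients do not converge uniformly over $\mathcal F$ under any rules. Let $f=-\varepsilon$ wherever $x_1$ is the first coordinate of a node, and $f=\varepsilon$ elsewhere. For small $\varepsilon$ this field lies in $\mathcal F$. The derivative of $\int(f+b)_+$ at $b=0$ is $1$, and its discretization is $0$.

### 4.3 Smoother Fields

For $r\in\mathbb N$, let $\mathcal F_r$ consist of the fields whose derivatives $\partial^\alpha f$, $\alpha\in\{0,\dots,r\}^d$, are continuous and bounded by $1$. Define $e_r(\mathcal T,Q)$ as above with $\mathcal F_r$ in place of $\mathcal F$.

**Theorem 4.4.** *Let $r\in\mathbb N$, $s\ge1$ and*
$$\beta_r=\min\Big\{r,\ \frac12+\frac1d\Big(s-\frac1{2r}\Big)\Big\}.$$
*For every $\mathcal C^s$ network, the rules $Q_N$ of Section 5.3 almost surely satisfy $e_r(\mathcal T,Q_N)=O(L^CN^{-\beta_r})$. Conversely, there is one $\mathcal C^s$ network with $e_r(\mathcal T,Q)\ge cN^{-\beta_r}$ for all $N$ and all $N$-point rules.*

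Hence no amount of input smoothness raises the guaranteed exponent above $1/2+s/d$.

## 5 Design of Discretizations

### 5.1 A Sequence for All Activations

A random variable $Z$ is *$\kappa$-subgaussian* if $\mathbb Ee^{tZ}\le e^{\kappa^2t^2/2}$ for all real $t$. We use the Gram–Schmidt walk of Bansal et al. (2019). Given vectors $v_i$ of Euclidean norm at most $1$, it draws signs $\epsilon_i$ in polynomial time such that $\langle z,\sum_i\epsilon_iv_i\rangle$ is $C|z|$-subgaussian for every $z$, with $C$ absolute.

Let $\Gamma_m=\{0,2^{-m},\dots,1-2^{-m}\}^d$. The one-dimensional Haar basis consists of the constant $1$ and one function for each dyadic interval of length at least $2^{1-m}$. That function equals $1$ and $-1$ on the two halves of the interval and $0$ elsewhere. For $y\in\Gamma_m$, let $a(y)$ list the values at $y$ of all tensor products of these functions. Then $|a(y)|^2=P:=(m+1)^d$.

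> **Algorithm 1: Balanced sequence**
>
> For $m=0,1,2,\dots$, append the first $2^m$ points of Order$(\Gamma_m)$ to the sequence.
>
> Order$(Y)$:
> 1. If $|Y|=1$, return $Y$. Otherwise split $Y$ into pairs $(y_i,y_i')$.
> 2. Run the Gram–Schmidt walk on $v_i=\big(\frac{a(y_i)-a(y_i')}{4\sqrt P},\ \frac{\mathbf e_i}2\big)$, where $\mathbf e_i$ is the $i$th unit vector.
> 3. Put $y_i$ in $Y_+$ if $\epsilon_i=1$, and put $y_i'$ in $Y_+$ otherwise.
> 4. Return Order$(Y_+)$ followed by Order$(Y\setminus Y_+)$.

For fixed $d$, the first $N$ points take time polynomial in $N$. They are computed once, without reference to a network. Every initial segment satisfies our bounds, so a multi-scale architecture can downsample by truncation, as Wang and Golland do with Sobol points.

### 5.2 Jittered Sampling

For ReLU networks a linear-time construction already has the optimal exponent. Let $N=n^d=2^m$ with $n$ a power of two. Divide $\Omega$ into $N$ equal cubes, and independently choose one uniform point of $\Gamma_m$ in each.

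### 5.3 Corrected Sparse Grids

Write $\lessapprox$ for an inequality up to a factor $CL^C$. Smolyak's construction, applied to piecewise polynomial interpolation, gives an operator $Ag=\sum_ig(z_i)b_i$ with at most $N/2$ nodes such that
$$\sup_x\sum_i|b_i(x)|\lessapprox1,\qquad \sup_{g\in\mathcal F_r}\|g-Ag\|_\infty\lessapprox N^{-r}$$
(see Dũng et al., 2018). Following the classical method of Bakhvalov (1959), we correct it using $N'=\lfloor N/2\rfloor$ independent uniform points $y_i$:
$$Q_Ng=\int_\Omega Ag+\frac1{N'}\sum_{i=1}^{N'}(g-Ag)(y_i).$$
This is an $N$-point rule with $\sum_j|w_j|\lessapprox1$.

## 6 Future Directions

**Logarithms and explicit constructions.** Our bounds differ by powers of $\log N$, and all three constructions are random. We do not know an efficient deterministic construction whose ReLU exponent stays bounded away from zero as $d$ grows.

**ReLU on smoother fields.** The network in the lower bound of Theorem 4.4 is built for that purpose. For $r\ge2$ we do not determine the exponent for ReLU networks specifically.

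**Typical fields and adaptive points.** Our lower bounds concern the worst field for a rule fixed in advance. They do not apply to points chosen after inspecting the field, or to the average error on a given dataset.

## 7 Conclusion

Discrepancy does not identify the best discretization of a nonlinear network. For ReLU networks on fields of bounded variation, classical QMC points have the worst-case exponent of a grid, and jittered sampling has the optimal one. For a general activation, the optimal error is determined up to logarithms by its $d$th modulus of smoothness, and a single sequence attains it.

## References

- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory of Computing*, 2019.
- N. Bansal, H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. *SODA*, 2025. arXiv:2408.06475.
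- K. Basu, A. B. Owen. Transformations and Hardy–Krause variation. *SIAM J. Numer. Anal.*, 2016.
- J. Beck, W. Chen. *Irregularities of Distribution*. Cambridge, 1987.
- R. Blei, F. Gao, W. Li. Metric entropy of high dimensional distributions. *Proc. AMS*, 2007.
- H. F. Bohnenblust, E. Hille. On the absolute convergence of Dirichlet series. *Ann. Math.*, 1931.
- G. Byrenheid, L. Kämmerer, T. Ullrich, T. Volkmer. Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. *Numer. Math.*, 2017.
- R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
- D. Dũng, V. Temlyakov, T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.
- Z. He, X. Wang. On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. *SIAM J. Numer. Anal.*, 2015.
- E. Kosov, V. Temlyakov. Bounds for the sampling discretization error and their applications to the universal sampling discretization. arXiv:2312.05670, 2023.
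- N. Kovachki et al. Neural operator: learning maps between function spaces with applications to PDEs. *JMLR*, 2023.
- S. Lanthaler, A. Stuart, M. Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.
- J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.*, 1930.
- M. Lukáčová-Medviďová, S. Schneider. Estimatable variation neural networks and their application to ODEs and scalar hyperbolic conservation laws. arXiv:2409.08909, 2024.
- S. Mishra, T. K. Rusch. Enhancing accuracy of deep learning algorithms by training with low-discrepancy sequences. *SIAM J. Numer. Anal.*, 2021.
- A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.*, 1997.
- A. B. Owen. Multidimensional variation for quasi-Monte Carlo. In *Contemporary Multivariate Analysis and Design of Experiments*, 2005.
- A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.
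- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- P. Proinov. Discrepancy and integration of continuous functions. *J. Approx. Theory*, 1988.
- J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
- V. Temlyakov. Sampling discretization error of integral norms for function classes. *J. Complexity*, 2019.
- C. Wang, P. Golland. Discretization invariant networks for learning maps between neural fields. *TMLR*, 2023. arXiv:2206.01178.

# Appendix

Appendix A collects the tools on variation, smoothing and entropy. Appendix B proves the theorems.

## A Background on Variation and Entropy

### A.1 Hardy–Krause variation

On a finite product grid $\Pi$ containing the corners of $\Omega$, every function has a unique expansion $f=\sum_{t\in\Pi}c_t1_{[0,t]}$. The coefficients are mixed differences of $f$, and the variation anchored at $\mathbf 1=(1,\dots,1)$ is given by
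$$\|f\|_V:=|f(\mathbf 1)|+V(f)=\sup_\Pi\sum_{t\in\Pi}|c_t|.\tag{A.1}$$
Thus $\|f\|_V\le2$ on $\mathcal F$. The Koksma–Hlawka inequality gives $|E_X(g)|\le D(X)\|g\|_V$.

Let $\Lambda(g)$ be the supremum of the variation of $g$ along axis-parallel lines. Checking box indicators and applying (A.1) gives
$$\Lambda(f)\le\|f\|_V,\qquad\sum_I\operatorname{osc}_If\le d\,n^{d-1}\|f\|_V,\tag{A.2}$$
where $I$ runs over the partition of $\Omega$ into $n^d$ equal cubes. Replacing integrals by Riemann sums one coordinate at a time gives
$$|E_{\Gamma_m}(g)|\le d\,2^{-m}\Lambda(g).\tag{A.3}$$

Write $\|g\|_\Gamma=\max_\Gamma|g|$. On $\Gamma=\Gamma_m$ we have $g(y)=\langle\hat g,a(y)\rangle$, where each Haar coefficient is a signed average of values of $g$. A box indicator has at most $P$ nonzero coefficients, so $\|\hat g\|_{\ell^1}\le P\|g\|_V$. Hence
$$|\hat g|^2\le P\,\|g\|_\Gamma\|g\|_V.\tag{A.4}$$

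**Lemma A.1.** *Let $\lambda\ge1$, and let $\psi$ have continuous derivatives on $[-1,1]^q$ with $|\partial^\alpha\psi|\le\lambda^{|\alpha|}$ for $|\alpha|\le d$. Then every $f\in\mathcal F^q$ satisfies $\|\psi\circ f\|_V\le C\lambda^d$ and $\Lambda(\psi\circ f)\le C\lambda$, with $C=C(d,q)$.*

*Proof.* The second bound follows from (A.2). For the first, fix a grid $\Pi$. In the expansion of each channel, replace $1_{[0,t_i]}$ by a smooth nonincreasing function $\chi_{t_i}$ that equals $1$ on $[0,t_i]$ and vanishes from the next grid point on. Take $\chi_1\equiv1$. The resulting field $\tilde f$ agrees with $f$ on $\Pi$, and its values are convex combinations of values of $f$.

For a nonempty set $B$ of coordinates, let $\partial_B$ differentiate once in each of them. Every channel satisfies
$$|\partial_B\tilde f(x)|\le\mu_B(x_B):=\sum_t|c_t|\prod_{i\in B}|\chi_{t_i}'(x_i)|,\qquad\int\mu_B\le2.$$
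The sum of the absolute coefficients of $\psi\circ f$ on $\Pi$ is at most
$$1+\sum_{S\ne\emptyset}\int|\partial_S(\psi\circ\tilde f)(x_S,\mathbf 1)|\,dx_S.$$
By the chain rule, each integrand is bounded by a sum of at most $C$ terms $\lambda^k\mu_{B_1}\cdots\mu_{B_k}$, where $B_1,\dots,B_k$ partition $S$ and the factors may come from different channels. The factors depend on disjoint variables, so each term has integral at most $(2\lambda)^d$. ∎

### A.2 Smoothing an activation

We use two standard facts (DeVore and Lorentz, 1993, Chapters 2 and 6). First, for $0<t\le1$ there is a $d$ times continuously differentiable $\sigma_t$ on $[-1,1]$ with
$$\|\sigma-\sigma_t\|_\infty+t^d\|\sigma_t^{(d)}\|_\infty\le C\omega(t).\tag{A.5}$$
Second, for $0\le k\le d$ and $0<t\le1$,
$$t^k\|\psi^{(k)}\|_\infty\le C\big(\|\psi\|_\infty+t^d\|\psi^{(d)}\|_\infty\big).\tag{A.6}$$

### A.3 Entropy and chaining

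The *$\varepsilon$-entropy* of a set is the logarithm of the smallest size of an $\varepsilon$-net. Nets may be taken inside the set at the cost of doubling $\varepsilon$. For the $L^2$ analogue of the next estimate, see Blei et al. (2007).

**Lemma A.2.** *Let $\Gamma=\Gamma_m$ with $2^m\le N$, and let $N^{-3}\le\varepsilon\le1$. In the norm $\|\cdot\|_\Gamma+\|\cdot\|_{L^1}$, the $\varepsilon$-entropy of $\mathcal F$ is at most $CL^{d+1}/\varepsilon$.*

*Proof.* Choose the least $m'$ with $2^{m'}\ge16dN^3$. By (A.2) and (A.3), any $f,f'\in\mathcal F$ satisfy $\|f-f'\|_{L^1}\le\|f-f'\|_{\Gamma_{m'}}+\varepsilon/4$. It therefore suffices to bound the entropy in $\|\cdot\|_{\Gamma_{m'}}$. On this grid $P\le CL^d$ and $\log|\Gamma_{m'}|\le CL$.

We use two estimates for $K$ vectors $z_k$ of Euclidean norm at most $R$.

- Their absolute convex hull has Euclidean $\delta$-entropy at most $CR^2\delta^{-2}\log(2K)$ (Maurey's lemma; Pisier, 1981).
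- A Euclidean ball of radius $\delta$ has $\varepsilon$-entropy at most $C\delta^2R^2\varepsilon^{-2}\log(2K)$ in the seminorm $\max_k|\langle\cdot,z_k\rangle|$ (dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986).

By (A.1), $\hat f$ lies in twice the absolute convex hull of the coefficient vectors of $|\Gamma_{m'}|$ box indicators. Each has norm at most $\sqrt P$. Cover this hull by balls of radius $\delta$ using the first estimate. Then cover each ball using the second, with the vectors $a(y)$. The total entropy is at most $CPL(\delta^{-2}+\delta^2\varepsilon^{-2})$. Take $\delta^2=\varepsilon$. ∎

**Lemma A.3.** *Let $Z$ be a random linear functional with $|Z(g)|\le B\|g\|$, and let $\mathcal G$ lie in the unit ball of the seminorm $\|\cdot\|$. Suppose that:*

- *$Z(g-g')$ is $\kappa\|g-g'\|^{1/(2r)}$-subgaussian for all $g,g'\in\mathcal G\cup\{0\}$;*
- *$\mathcal G$ contains a $2^{-k}$-net of size at most $\exp(H2^{k/r})$ for each $1\le k\le J$.*

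*Then, with probability at least $1-2Je^{-\tau}$,*
$$\sup_{\mathcal G}|Z|\le C\kappa J\sqrt{H+\tau}+B2^{-J}.$$

*Proof.* Let $\pi_kg$ be a nearest point of the $k$th net, and put $\pi_0g=0$. There are at most $\exp(2H2^{k/r})$ differences $\pi_kg-\pi_{k-1}g$, each of norm at most $3\cdot2^{-k}$. Outside an event of probability $2e^{-\tau}$, the value of $|Z|$ on each of them is at most
$$\kappa(3\cdot2^{-k})^{1/(2r)}\sqrt{4H2^{k/r}+2\tau}\le C\kappa\sqrt{H+\tau}.$$
Sum over $k$ and use $|Z(g-\pi_Jg)|\le B2^{-J}$. ∎

## B Proofs

### B.1 Activations detect product sets

**Lemma B.1.** *Let $A=A_1\times\dots\times A_d$, where each $A_i$ is a union of at most $n$ intervals. Every rule satisfies*
$$e(\sigma,Q)\ge(4d)^{-d}\,\omega(1/n)\,|E_Q(1_A)|.$$

*Proof.* Let $0<h\le1/(2dn)$ and $[b,b+dh]\subset[-1,1]$. For each $S\subset\{1,\dots,d\}$, the field $f_S=b+h\sum_{i\in S}1_{A_i}(x_i)$ belongs to $\mathcal F$. Moreover,
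$$\sum_S(-1)^{d-|S|}\sigma\circ f_S=\Delta_h^d\sigma(b)\,1_A.$$
On $A$ this is the definition of the difference. If $x_i\notin A_i$, the terms with and without $i$ cancel. Apply $E_Q$, take the supremum over $b$ and $h$, and use $\omega(1/n)\le(2d)^d\omega(1/(2dn))$. ∎

If $A$ contains no node, then $|E_Q(1_A)|=\operatorname{vol}(A)$ whatever the weights are.

### B.2 Proof of Theorem 3.1 (nonlinear Koksma–Hlawka inequality)

By (A.5) and (A.6), the derivatives of $\sigma_t$ up to order $d$ are bounded by $C(1+t^{-d}\omega(t))$. Lemma A.1 with $\lambda=1$ gives the same bound for $\|\sigma_t\circ f\|_V$. Hence
$$e(\sigma,X)\le C\omega(t)+CD(X)\big(1+t^{-d}\omega(t)\big).$$
Take $t=D(X)^{1/d}$.

For the converse, choose an even $n\le C\delta^{-1/d}$ with $n^{-d}\le\delta/2$. The probability density $1+\prod_i(-1)^{\lfloor nx_i\rfloor}$ gives every anchored box a mass within $n^{-d}$ of its volume. By the Glivenko–Cantelli theorem, a large enough sample from it has discrepancy at most $\delta$. The sample misses the product set on which $\lfloor nx_1\rfloor$ is odd and all other $\lfloor nx_i\rfloor$ are even. This set has volume $2^{-d}$, and Lemma B.1 applies. ∎

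### B.3 Proof of Theorem 3.2 (classical point sets)

By Lemma B.1, it suffices to find a product set of volume at least $c$ that contains no node and has $n\le CN^{1/d}$ intervals per factor.

*Digital constructions.* Let $R$ be the additive group of digits, of order $b$. Put $m=\lceil\log_bN\rceil$ and $k=\lfloor m/d\rfloor+1$. The first $k$ digits of all coordinates of a node are the image of its index under a homomorphism $R^m\to(R^k)^d$. Since $kd>m$, some nontrivial character $\chi_1\cdots\chi_d$ of $(R^k)^d$ equals $1$ on the image.

View each $\chi_i$ as a step function on $n=b^k$ equal intervals. Scrambling only permutes these intervals. Each $\chi_i$ takes at most $b$ values, all equally often. Choose values $z_i$ of $\chi_i$ with $\prod_iz_i\ne1$, and set $A_i=\{\chi_i=z_i\}$. The product has volume at least $b^{-d}$ and contains no node.

*A criterion for the next two cases.* Suppose that, for $i$ in a nonempty set $S$, there are maps $\theta_i:[0,1]\to\mathbb R/\mathbb Z$ with two properties:

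- the preimage of each arc of length $1/(4d)$ has measure at least $1/(8d)$ and consists of at most $CN^{1/d}$ intervals;
- the values of $\sum_{i\in S}\theta_i(x_i)$ at the nodes lie in one arc of length $1/4$.

Choose arcs $J_i$ of length $1/(4d)$ whose sum misses that arc. Then $A_i=\theta_i^{-1}(J_i)$ for $i\in S$, and $A_i=[0,1]$ otherwise, give the required set.

*Halton points.* Let $n_i$ be the least power of the $i$th base that is at least $\max\{8d,(4N)^{1/d}\}$, and put $M=\prod_in_i\ge4N$. The Chinese remainder theorem gives integers $a_i$ coprime to $n_i$ with $\sum_ia_i/n_i\equiv1/M\pmod1$. The interval of length $1/n_i$ containing coordinate $i$ of point $j$ corresponds bijectively to $j\bmod n_i$, also after scrambling. Define $\theta_i=a_ij/n_i$ on that interval. Then $\theta_i$ is uniform on the multiples of $1/n_i$, and $\sum_i\theta_i=j/M$ at point $j$. The criterion applies.

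*Lattice and Kronecker points.* There are more than $4N$ integer vectors in $[0,(4N)^{1/d}]^d$. For the points $x_0+j\alpha\bmod1$, two of these vectors have a difference $k\ne0$ with $k\cdot\alpha$ within $1/(4N)$ of an integer. For a coset of a subgroup of the torus of order $N$, two of them define the same character of the subgroup, and we again let $k$ be their difference. In both cases the criterion applies with $\theta_i(x_i)=k_ix_i$ and $S=\{i:k_i\ne0\}$.

*Sparse grids.* The grid of level $m$ is the union of the grids with mesh sizes $(2^{-l_1},\dots,2^{-l_d})$, $\sum_il_i\le m$, so $N\ge2^m$. Every node has a coordinate in $2^{-\lfloor m/d\rfloor}\mathbb Z$. Let each $A_i$ be the complement of this set.

*The bound in base 2.* Here $N=2^m$ and $n=2^k\le2N^{1/d}$. Let $Y(x)$ count the indices with $\chi_i(x_i)=-1$. Then $V(Y)\le dn$, and $Y$ is even at every node. Under Lebesgue measure, $Y$ is binomial with parameter $1/2$ and between $1$ and $d$ trials. So some odd value $y$ has probability at least $c/\sqrt d$. Now
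$$1_{\{Y=y\}}=(Y-y+1)_+-2(Y-y)_++(Y-y-1)_+.$$
The three arguments, divided by $dn$, belong to $\mathcal F$. Therefore $4dn\,e(\mathrm{ReLU},Q)\ge c/\sqrt d$. ∎

### B.4 Proof of Theorem 3.3(a) (lower bound for all rules)

Choose $b,b'\in[-1,1]$ with $|b-b'|\le1/2$ and $|\sigma(b)-\sigma(b')|\ge1/4$. Some open interval $U$ of length $1/(N+1)$ contains no first coordinate of a node. The fields $b$ and $b+(b'-b)1_U(x_1)$ lie in $\mathcal F$, and their errors differ by at least $1/(4N+4)$. This gives the term $1/N$.

Now fix $1\le n\le N$ and put
$$k=\min\{n,\lceil(N/n)^{1/(d-1)}\rceil\},\qquad K=k^{d-1},\qquad m=\max\{2n,\lceil4N/K\rceil\}.$$
Then $K\asymp\min\{n^{d-1},N/n\}$ and $mK\le CN$. Divide the first axis into $m$ equal intervals and each other axis into $k$. This gives $m$ slabs of $K$ cells each.

At least half of the slabs contain at most $2N/m\le K/2$ nodes. Select $n$ of them. Each selected slab has at least $K/2$ empty cells, and the error on the indicator of an empty cell is $-1/(mK)$.

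For $i\ge2$, let $\xi_i(x_i)$ take independent uniform signs on the $k$ intervals of axis $i$. For a selected slab $U_j\times[0,1]^{d-1}$, put
$$Z_j=E_Q\Big(1_{U_j}(x_1)\prod_{i\ge2}\xi_i(x_i)\Big).$$
By orthogonality, $\mathbb EZ_j^2$ is the sum of the squared cell errors in the slab, so it is at least $cK/N^2$. Iterating Khintchine's inequality gives $\mathbb EZ_j^4\le3^{d-1}(\mathbb EZ_j^2)^2$. By Hölder's inequality,
$$\mathbb E|Z_j|\ge\frac{(\mathbb EZ_j^2)^{3/2}}{(\mathbb EZ_j^4)^{1/2}}\ge\frac{c\sqrt K}N.\tag{B.1}$$

Fix signs for which $\sum_j|Z_j|\ge cn\sqrt K/N\ge c\rho_N(n)$. Define $\xi_1=\operatorname{sign}Z_j$ on each selected $U_j$, and $\xi_1=0$ elsewhere. Then $E_Q(\prod_i\xi_i)\ge c\rho_N(n)$.

Each $\xi_i$ is a difference of indicators of unions of at most $n$ intervals. One of the resulting $2^d$ product sets has error at least $c\rho_N(n)$ in absolute value. Lemma B.1 completes the proof. ∎

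### B.5 Proof of Theorem 3.3(b) (the balanced sequence)

Let $2^m\le N<2^{m+1}$ and $\Gamma=\Gamma_m$. All points of $X_N$ lie in $\Gamma$.

**Lemma B.2.** *There is a random linear functional $Z$ with $|Z(g)|\le2\|g\|_\Gamma$ and $|E_{X_N}(g)-Z(g)|\le CL\Lambda(g)/N$, such that each $Z(g)$ is subgaussian with parameter*
$$C\min\Big\{\frac{\|g\|_\Gamma}{\sqrt N},\ \frac{L^{d+1}}N\sqrt{\|g\|_\Gamma\|g\|_V}\Big\}.$$

*Proof.* Consider one halving of a set of size $2K$. Passing to either half changes the mean of $g$ by
$$\pm\frac1{2K}\sum_i\epsilon_i\big(g(y_i)-g(y_i')\big).$$
The sum is the inner product of $\sum_i\epsilon_iv_i$ with $(4\sqrt P\,\hat g,\,0)$. It is also the inner product with $\big(0,\,2(g(y_i)-g(y_i'))_i\big)$. By (A.4), conditionally on earlier halvings, the change is subgaussian with parameter
$$C\min\Big\{\frac{\|g\|_\Gamma}{\sqrt K},\ \frac{L^d}K\sqrt{\|g\|_\Gamma\|g\|_V}\Big\}.\tag{B.2}$$

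Let $Y$ be the set of size $K$ at a fixed position in the recursion tree of $\Gamma_{m'}$, where $m'\le m$. Let $Z_Y(g)$ be the mean of $g$ on $Y$ minus its mean on $\Gamma_{m'}$. Along the path to $Y$, the squared parameters add and form geometric series. So $Z_Y(g)$ also has parameter (B.2).

The list $X_N$ consists of $m$ complete blocks and an initial segment of the next. It is therefore a concatenation of at most $2m+1$ such sets $Y$. Each size occurs at most twice, and $|Y|\le2^{m'}$ for a set taken from $\Gamma_{m'}$. Put $Z=\sum_Y(|Y|/N)Z_Y$. Subgaussian parameters are subadditive without any independence assumption, which gives the stated parameter. By (A.3), each $Y$ contributes at most $d\Lambda(g)/N$ to $|E_{X_N}(g)-Z(g)|$. ∎

**Lemma B.3.** *Let $1\le\lambda\le N$, and let $\mathcal G$ be a family with $\|g\|_\infty\le C$, $\|g\|_V\le C\lambda^d$ and $\Lambda(g)\le C\lambda$. Suppose its $\varepsilon$-entropy in $\|\cdot\|_\Gamma$ is at most $C\lambda L^{d+1}/\varepsilon$ for $1/(4N)\le\varepsilon\le1$. Then, with probability at least $1-N^{-2}$,*
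$$\sup_{\mathcal G}|E_{X_N}|\le C'L^{2d+2}\rho_N(\lambda).$$

*Proof.* Rescale $\mathcal G$ into the unit ball. By Lemma B.2, Lemma A.3 applies with $r=1$, $B=2$, $J=\lceil\log_2N\rceil$, $\tau=CL$ and
$$\kappa=C\min\{N^{-1/2},\,L^{d+1}\lambda^{d/2}/N\},\qquad H=C\lambda L^{d+1}.$$
It gives $\sup|Z|\le CL^{(3d+5)/2}\rho_N(\lambda)$. The remaining error is at most $CL\lambda/N\le CL\rho_N(\lambda)$. ∎

To prove the theorem, consider
$$\mathcal G_\lambda=\{\psi\circ f\ :\ f\in\mathcal F,\ \|\psi^{(k)}\|_\infty\le\lambda^k\text{ for }0\le k\le d\}.$$
The functions $\psi$ are bounded and $\lambda$-Lipschitz on $[-1,1]$, so their uniform $\varepsilon$-entropy is at most $C\lambda/\varepsilon$. Combine a net for them with an $\varepsilon/(2\lambda)$-net from Lemma A.2. Together with Lemma A.1, this shows that $\mathcal G_\lambda$ satisfies the hypotheses of Lemma B.3 for large $N$.

By the Borel–Cantelli lemma, almost surely the conclusion of Lemma B.3 holds for all large $N$ and all powers of two $\lambda\le N$. This event does not depend on an activation.

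Given $\sigma$, write
$$\sigma=\sigma_1+\sum_{j=1}^m\big(\sigma_{2^{-j}}-\sigma_{2^{1-j}}\big)+\big(\sigma-\sigma_{2^{-m}}\big).$$
By (A.5) and (A.6), $\sigma_1\circ f\in C\mathcal G_1$, and the $j$th summand composed with $f$ lies in $C\omega(2^{-j})\mathcal G_{2^j}$. The last term is at most $C\omega(1/N)$. Since $\rho_N(N)=1$,
$$e(\sigma,X_N)\le CL^{2d+2}\Big(\frac1N+\sum_{j=1}^m\omega(2^{-j})\rho_N(2^j)\Big)+C\omega(1/N)\le CL^{2d+3}R_N(\sigma).$$
The finitely many remaining $N$ are covered by $e(\sigma,X_N)\le1\le NR_N(\sigma)$. ∎

### B.6 Proof of Theorem 4.2 (deep networks)

The hidden fields depend on the whole input. The next lemma controls this dependence.

**Lemma B.4.** *A $\mathcal C^s$ network determines finitely many families of scalar functions $G_{f,v}$ on $[-2,2]^q$, indexed by measurable $f:\Omega\to[-1,1]^q$ and by $v$ in a fixed Euclidean ball, such that*
$$\|G_{f,v}\|_{\mathcal C^s}\le C,\qquad\|G_{f,v}-G_{f',v'}\|_{\mathcal C^{s-1}}\le C\big(\|f-f'\|_{L^1}+|v-v'|\big).\tag{B.3}$$
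*Let $B\ge1$ bound $\sum_j|w_j|$, and let $\delta$ bound $|E_Q(G_{f,v}\circ f)|$ for all $v$ and all families. Then the output error on $f$ is at most $(CB)^T\delta$, provided this number is at most $1$. For equal weights the proviso is unnecessary.*

*Proof.* Suppose $p$ is locally $\mathcal C^s$ and $U,U'$ are bounded in $\mathcal C^s$. Then $p\circ U$ is bounded in $\mathcal C^s$, and
$$\|p\circ U-p\circ U'\|_{\mathcal C^{s-1}}\le C\|U-U'\|_{\mathcal C^{s-1}}.\tag{B.4}$$
For $s=1$ this is the Lipschitz property. For $s>1$, write the difference as $\int_0^1Dp(U'+t(U-U'))\,dt\cdot(U-U')$ and use that $\mathcal C^{s-1}$ is an algebra.

Define $\Phi_0^f(z)=z$ and
$$\Phi_l^f(z)=p_l\Big(\Phi_{l-1}^f(z),\ \int h_l\big(\Phi_{l-1}^f(z),u_{l-1}(y)\big)\,dy\Big).$$
Then $u_l=\Phi_l^f\circ f$. We claim that $\Phi_l^f$ is bounded in $\mathcal C^s$ and that $\|\Phi_l^f-\Phi_l^{f'}\|_{\mathcal C^{s-1}}\le C\|f-f'\|_{L^1}$.

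The claim for $l-1$ gives $\|u_{l-1}-u_{l-1}'\|_{L^1}\le C\|f-f'\|_{L^1}$. Apply (B.4) to $h_l$ with $U(z)=(\Phi_{l-1}^f(z),u_{l-1}(y))$ and integrate over $y$. Then apply (B.4) to $p_l$. This proves the claim for $l$. The components of $h_l(v,\Phi_{l-1}^f(\cdot))$, with $v$ in a ball containing all values of $u_{l-1}$, now satisfy (B.3).

Finally, let $\varepsilon_l=\|u_l-\hat u_l\|_\infty$. Inserting the exact field $u_{l-1}$ into the discrete sum shows that the $l$th integral is computed with error at most $C(B\varepsilon_{l-1}+\delta)$. Hence $\varepsilon_l\le C(B\varepsilon_{l-1}+\delta)$, as long as all arguments stay in a fixed bounded set. The proviso ensures this by induction. With equal weights it is automatic. ∎

*Decomposition by scale.* Fix a smooth $\zeta$ supported in $[-1,1]^q$, with integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\zeta_\lambda=\lambda^q\zeta(\lambda\,\cdot)$ and
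$$S_1G=\zeta_1*G,\qquad S_\lambda G=(\zeta_\lambda-\zeta_{\lambda/2})*G\quad(\lambda=2,4,8,\dots).$$
Subtracting Taylor polynomials shows that on $[-1,1]^q$,
$$G=\sum_\lambda S_\lambda G,\qquad|\partial^\alpha S_\lambda G|\le C_\alpha\lambda^{|\alpha|-t}\|G\|_{\mathcal C^t}\quad\text{for }t\in\{s-1,s\}.\tag{B.5}$$
Set $g^\lambda_{f,v}=\lambda^s(S_\lambda G_{f,v})\circ f$. By (B.3) and both cases of (B.5),
$$|g^\lambda_{f,v}(x)-g^\lambda_{f',v'}(x)|\le C\lambda\big(|f(x)-f'(x)|+\|f-f'\|_{L^1}+|v-v'|\big).\tag{B.6}$$

*Part (a).* For real $\lambda\ge1$, the function $\zeta_\lambda*G_{f,v}$ is within $C\lambda^{-s}$ of $G_{f,v}$. Its derivatives up to order $d$ are at most $C\lambda^{(d-s)_+}$. Lemma A.1 gives $\delta\le C\lambda^{-s}+C\lambda^{(d-s)_+}D(X)$. Take $\lambda=D(X)^{-1/d}$ and apply Lemma B.4.

*Part (b).* The family $\{g^\lambda_{f,v}\}$ satisfies the variation hypotheses of Lemma B.3 by (B.5) and Lemma A.1. It satisfies the entropy hypothesis by (B.6) and Lemma A.2. Thus almost surely, for all large $N$,
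$$\delta\le CN^{-s}+CL^{2d+2}\sum_{\lambda\le N}\lambda^{-s}\rho_N(\lambda),$$
where the sum is over powers of two. The summand is a multiple of a power of $\lambda$ on $[1,N^{1/d}]$ and decreases afterwards. It is therefore at most the larger of its values at $1$ and $N^{1/d}$, which is $N^{-\beta}$. Apply Lemma B.4.

*Part (c).* Let $\mathcal G=\{G_{f,v}\circ f\}$, and let $Z(g)$ be the jittered mean of $g$ minus its mean on $\Gamma=\Gamma_m$. By (A.2), every $g\in\mathcal G$ has $\sum_I\operatorname{osc}_Ig\le Cn^{d-1}$. Hoeffding's lemma shows that $Z(g-g')$ is subgaussian with squared parameter at most
$$N^{-2}\sum_I\big(\operatorname{osc}_{I\cap\Gamma}(g-g')\big)^2\le\frac{C\|g-g'\|_\Gamma}{nN}.$$
By (B.3) and Lemma A.2, Lemma A.3 applies with $r=1$, $\kappa=C(nN)^{-1/2}$, $H=CL^{d+1}$, $J=m$ and $\tau=CL$. The grid error (A.3) is at most $C/N$. Lemma B.4 gives the claim.

*Part (d).* Apply Theorem 3.3(a) with $n=\lfloor N^{1/d}\rfloor$, and Theorem 3.2, to $\sigma(u)=u_+^s$. ∎

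### B.7 Proof of Theorem 4.4 (smoother fields)

*Upper bound.* We use the standard fact that the uniform $\varepsilon$-entropy of $\mathcal F_r$ is at most $C\varepsilon^{-1/r}\log^C(2/\varepsilon)$ (Dũng et al., 2018, Chapter 6). By (B.6), for $\lambda\le N^r$ and $\varepsilon\ge N^{-r}/4$, the family $\{g^\lambda_{f,v}:f\in\mathcal F_r^q\}$ has $\varepsilon$-entropy $\lessapprox(\lambda/\varepsilon)^{1/r}$.

By (B.5) and the chain rule, this family lies in $C\lambda^{rd}\mathcal F_r$. Put $\eta=\min\{1,\lambda^d/N\}^r$. If $g$ is a member of the family or a difference of two members, then
$$\|g-Ag\|_\infty\lessapprox\min\{\|g\|_\infty,\eta\}\le\eta^{1-1/(2r)}\|g\|_\infty^{1/(2r)}.$$
The error $E_{Q_N}(g)$ is the Monte Carlo error of $g-Ag$. By Hoeffding's lemma, Lemma A.3 applies with
$$\kappa\lessapprox N^{-1/2}\eta^{1-1/(2r)},\qquad H\lessapprox\lambda^{1/r},\qquad B\lessapprox1,\qquad J=\lceil r\log_2N\rceil,\qquad\tau=CL.$$
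Sum over powers of two $\lambda\le N^r$ and use the Borel–Cantelli lemma. Almost surely, for all large $N$,
$$\delta\lessapprox N^{-r}+N^{-1/2}\max_{\lambda\ge1}\lambda^{-s+1/(2r)}\min\{1,\lambda^d/N\}^{r-1/2}.$$
The maximum is attained at $\lambda=1$ or $\lambda=N^{1/d}$, so $\delta\lessapprox N^{-\beta_r}$. Lemma B.4 applies for large $N$ because $B\lessapprox1$.

*Lower bound.* Fix a smooth $\varphi:\mathbb R\to[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For a vector argument, $\varphi$ denotes the product over coordinates.

For each $n=2,4,8,\dots$, identify the indices $I\in\{0,\dots,n-1\}^d$ with the elements of the field of order $n^d$. Identify the seeds $z\in\{0,\dots,n-1\}^{4d}$ with the polynomials of degree at most $3$ over that field. For a uniform seed, the signs $\xi_I(z)=(-1)^{\operatorname{tr}z(I)}$ are uniform and 4-wise independent. Define
$$G(x,\theta,u)=\sum_nn^{-s}\varphi(nu-1)\sum_{I,z}\xi_I(z)\,\varphi(nx-I)\,\varphi(n\theta-z).$$
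The terms have disjoint supports and uniformly bounded $\mathcal C^s$ norms, so $G\in\mathcal C^s$. The network has input channels $(x,\theta,u)$ and outputs $\int G$ and $\int u$.

Fix an $N$-point rule. We may assume that $N$ is large. Let $u$ be the sum of $cN^{-r}\varphi(2Nx_1-k)$ over those $k\in\{0,\dots,2N-1\}$ for which this bump vanishes at all nodes. There are at least $N$ such $k$, and $u\in\mathcal F_r$ for small $c$. So the second output has error at least $cN^{-r}$.

For the first output, choose powers of two $n$ and $m$ with $8N\le n^d\le CN$ and $m\asymp n^{1/r}$. Take the constant in the last relation small enough that $m\le n/4$ and that all the fields
$$u_S(x)=\frac1n+\frac1{2n}\sum_{k\in S}\varphi(mx_1-k),\qquad S\subset\{0,\dots,m-1\},$$
belong to $\mathcal F_r$. Feed the network the coordinate functions, the constant $\theta=(z+\tfrac12\mathbf 1)/n$, and $u_S$.

The function $b_k(x_1)=\varphi(\varphi(mx_1-k)/2)$ is supported in the $k$th slab of width $1/m$ and equals $1$ on its middle half. The error of the first output is $n^{-s}\sum_{k\in S}Z_k(z)$, where
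$$Z_k(z)=\sum_{I\text{ in slab }k}\xi_I(z)\,E_Q\big(b_k(x_1)\,\varphi(nx-I)\big).$$

At least $m/2$ slabs contain at most $2N/m\le n^d/(4m)$ nodes. The middle half of each such slab has at least $n^d/(4m)$ empty cubes of side $1/n$. Each empty cube contributes a coefficient of magnitude at least $(2n)^{-d}$.

Four-wise independence gives $\mathbb EZ_k^4\le3(\mathbb EZ_k^2)^2$. As in (B.1), $\mathbb E|Z_k|\ge c(mN)^{-1/2}$ for these slabs. Some seed therefore has $\sum_k|Z_k|\ge c\sqrt{m/N}$. Let $S$ consist of the indices with $Z_k>0$ or of those with $Z_k<0$, whichever contributes more. The error is then at least
$$c\,n^{-s}\sqrt{m/N}\ \ge\ c\,N^{-\frac12-\frac1d\left(s-\frac1{2r}\right)}.$$
Together with the bound $cN^{-r}$, this proves the theorem. ∎
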